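# One locating function suffices: a 4/3 law for local linear estimation of the conditional density with Gaussian functional, dependent and censored data

Claude

*Autonomous unpublished manuscript*

The fast local linear estimator for functional data regresses on one scalar locating function. We ask whether one such function can remove the leading bias in all directions of an infinite-dimensional space. It can, for Gaussian covariates with eigenvalues of order $j^{-p}$, a Gaussian kernel, summable α-mixing coefficients and independent right censoring. If the locating function is the power $\gamma$ of a local Mahalanobis semi-metric, then at almost every curve the first-order bias is $1-4/(3\gamma)$ times that of the kernel estimator. We also find an explicit locating function for which a polynomial fit of any fixed degree $k$, with only $k+1$ parameters, attains the pointwise minimax rate $(\log n)^{-s(p-1)/2}$ over Hölder classes of order $s\in(k,k+1]$. This holds at almost every curve, with unknown mean, covariance and censoring law.

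*Key words:* Bias reduction, Censored data, Conditional density, Functional data, Locating function, Minimax rate, Mixing data.

## 1. Introduction

In finite dimension, local linear fitting removes the bias caused by an unbalanced design, at the cost of one slope for each coordinate (Fan, 1992). For a functional covariate, Barrientos-Marin et al. (2010) proposed to fit a single slope, on a real locating function $\beta(X_i,x)$. Demongeot et al. (2013) and Rachdi et al. (2014) applied this method to the conditional density. Benkhaled, Madani and Khardani (2020) studied its asymptotic normality for mixing and right-censored data.

This theory leaves the choice of $\beta$ open. Benkhaled et al. obtain a second-order bias by assuming that the target is smooth after averaging given the locating variable, and that $\beta$ is locally centred. Their hypotheses make $|\beta|$ comparable to a distance, while their simulations use a quadratic $\beta$. Two questions follow. Can one locating function remove the first-order bias for all smooth targets at once? If it is a power of a distance, which power should it be?

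The available optimality theory concerns other estimators. Mas (2012) derived minimax lower bounds from small ball probabilities. Chagny and Roche (2014) and Meister (2016) obtained optimal rates for Hölder orders up to one. For smoother targets, Baíllo and Grané (2009), Berlinet et al. (2011) and Ferraty and Nagy (2022) fit a slope of growing or infinite dimension. Jirak et al. (2025) fit multivariate local polynomials and obtain polynomial rates for infinitely differentiable targets. Under finite smoothness, their Theorem 3.1 multiplies the Taylor remainder by a power of the number of components. For Gaussian curves they verify its design condition at points with bounded standardised coordinates, which form a null set. We know of no earlier work attaining the minimax rate for every finite smoothness order at almost every Gaussian curve.

We answer both questions for Gaussian covariates and a Gaussian kernel. The distance is the Mahalanobis semi-metric $d$ of the kernel-weighted design. At almost every curve, the only power of $d$ that removes the first-order bias is $4/3$. The powers 1 and 2 leave $-1/3$ and $1/3$ of it.

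Behind this exponent is the locating function defined by
$$\beta+a\beta^2=d^2,$$
where $a$ measures the roughness of $x$ and tends to 1 for almost every $x$. A univariate polynomial fit in this $\beta$ asymptotically reproduces every polynomial of the same degree on the Hilbert space. It therefore attains the minimax rate at every smoothness order.

Several ingredients have precedents. Einbeck (2004) studied local fitting with powers of an arbitrary function of a scalar covariate. Okuno and Shimodaira (2020) reduce bias in finite dimension by extrapolating to radius zero. Extrapolation in the variance of a Gaussian perturbation underlies the method of Cook and Stefanski (1994). A truncated functional Mahalanobis semi-metric was used for classification by Galeano et al. (2015). Our lower bound is the usual two-point argument, as in Mas (2012). What is new is the locating function and the expansion that identifies it.

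Section 2 defines the estimator and Section 3 lists the hypotheses. The results are stated in Section 4, illustrated in Section 5 and proved in Section 6.

## 2. The model

Let $(X_i,Y_i)$ be a strictly stationary sequence in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable real Hilbert space. Write $f^z(\cdot)$ for the conditional density of $Y_1$ given $X_1=z$. The censoring times $C_i$ are i.i.d. with continuous distribution function $G$, and independent of the whole sequence $(X_i,Y_i)$. For $i\le n$ we observe $X_i$, $T_i=\min(Y_i,C_i)$ and $\delta_i=\mathbf 1\{Y_i\le C_i\}$. We estimate $f^x(y)$ at a fixed $(x,y)$.

Let $\overline G_n$ be the Kaplan–Meier estimator of $\overline G=1-G$. For a kernel $H$, put
$$\widehat R_i=\frac{\delta_i\,H\big((y-T_i)/h_H\big)}{h_H\,\overline G_n(T_i)},\qquad K_h(z)=\exp\Big(-\frac{\|z-x\|^2}{2h^2}\Big).$$
Let $\overline X$ and $\widehat\Gamma$ be the empirical mean and covariance operator of the curves. Denote the eigenpairs of $\widehat\Gamma$, in decreasing order, by $(\widehat\lambda_j,\widehat e_j)$. The tuning parameters are chosen as follows:

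- $h_H=n^{-1/8}$;
- $h$ is the smallest element of $\{2^{-j}:0\le j\le\log n\}$ such that $n^{-1}\sum_iK_h(X_i)\ge n^{-1/8}$;
- $D$ is the first maximiser of $\widehat\lambda_j-\widehat\lambda_{j+1}$ over $D_0\le j\le D_0^2$, where $D_0=\lceil e^{\sqrt{\log n}}\rceil$.

Define
$$\widehat d^{\,2}(z,x)=\frac1D\sum_{j\le D}\Big(\frac1{\widehat\lambda_j}+\frac1{h^2}\Big)\langle z-x,\widehat e_j\rangle^2,\qquad \widehat a=\frac1D\sum_{j\le D}\frac{h^2\langle x-\overline X,\widehat e_j\rangle^2}{\widehat\lambda_j(\widehat\lambda_j+h^2)}. \tag{1}$$
Given a function $\psi$, the locating variables are $\widehat\beta_i=\psi\big(\widehat a,\widehat d^{\,2}(X_i,x)\big)$. For a fixed integer $k\ge0$, the estimator $\widehat f^x(y)$ is the intercept $q_0$ in
$$\min_{q_0,\dots,q_k}\ \sum_{i=1}^n\Big(\widehat R_i-\sum_{j=0}^kq_j\widehat\beta_i^{\,j}\Big)^2K_h(X_i). \tag{2}$$
We set it to 0 if any of these quantities is undefined. For $k=0$ it is the kernel estimator. For $k=1$, (2) has the form of criterion (1) of Benkhaled et al. (2020).

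Two choices of $\psi$ will matter. The choice $\psi(a,b)=b^{\gamma/2}$ gives the power $\gamma$ of the semi-metric. The other is
$$\psi_*(a,b)=\frac{2b}{1+\sqrt{1+4ab}},$$
the nonnegative root $u$ of $u+au^2=b$.

## 3. Notations and hypotheses

Fix $s>0$ and $L\ge3$. Write $m(z)=f^z(y)$ and $l=\lceil s\rceil-1$, and let $m^{(j)}$ denote the $j$th Fréchet derivative. Let $\alpha(n)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events generated by a past and a future of $(X_i,Y_i)$ that are $n$ steps apart.

**(H1)** $X_1\sim N(\mu,\Gamma)$. The operator $\Gamma$ has an orthonormal eigenbasis $(e_j)$ with nonincreasing eigenvalues $\lambda_j\asymp j^{-p}$, for some $p>1$.

**(H2)** For some $A<\infty$, the coordinates $\zeta_j=\langle x-\mu,e_j\rangle/\sqrt{\lambda_j}$ satisfy $\sum_{j\le J}\zeta_j^2\le AJ$ for all $J$.

**(H3)** $\sum_{n\ge1}\alpha(n)\le L$.

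**(H4)** For all $z,z'\in\mathcal F$ and $y'\in\mathbb R$,
$$\max_{0\le j\le l}\|m^{(j)}(z)\|\le L,\qquad \|m^{(l)}(z)-m^{(l)}(z')\|\le L\|z-z'\|^{s-l},\qquad |f^z(y')-f^z(y)|\le L|y'-y|.$$

**(H5)** For a fixed $\tau>y$, we have $G(\tau)<1$ and $\mathbb P(Y_1>\tau)\ge1/L$.

**(H6)** (i) $H$ is a bounded probability density supported in $[-1,1]$.

(ii) $\psi:[0,\infty)^2\to\mathbb R$ satisfies $\psi(a,0)=0$. On $[0,\infty)\times(0,\infty)$ it is $C^\infty$ with $\partial_b\psi>0$. For some $c,C>0$ and all $w,w'\in[0,\infty)^2$,
$$|\psi(w)-\psi(w')|\le C(1+|w|+|w'|)^C|w-w'|^c.$$

**Remark 1.** By the strong law of large numbers, (H2) holds for $N(\mu,\Gamma)$-almost every $x$. It also holds when $x-\mu$ is in the Cameron–Martin space. Both $\psi_*$ and $b^{\gamma/2}$, for any $\gamma>0$, satisfy (H6)(ii). No condition is imposed on eigenvalue spacings or joint small ball probabilities.

Keep $\mu,\Gamma,x,y,\tau,G$ and $L$ fixed. Let $\mathcal P_s$ be the set of laws of the sequence $(X_i,Y_i)$ satisfying (H1) and (H3)–(H5). Generic constants $c,C>0$ may depend on the fixed objects and on $s,k,H,\psi$, but not on $n$ or the law in $\mathcal P_s$. We write $U_n=O_P(u_n)$ when
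$$\sup_{\mathcal P_s}\mathbb P(|U_n|>Cu_n)\to0\quad\text{for some }C.$$

Let $d$ and $a$ be defined by (1) with $(\mu,\Gamma)$ in place of $(\overline X,\widehat\Gamma)$. Set
$$r_n=(\log n)^{-(p-1)/2},\qquad v=(I+\Gamma/h^2)^{-1}(\mu-x),\qquad \Sigma=\Gamma(I+\Gamma/h^2)^{-1}.$$
The kernel-weighted design has mean $x+v$ and covariance $\Sigma$. Finally, define
$$\Psi(u)=\mathbb E\,m(x+uv+\sqrt u\,\xi),\qquad u\ge0, \tag{3}$$
where the expectation is over $\xi\sim N(0,\Sigma)$ only. Thus $\Psi(0)=f^x(y)$, while the kernel estimator estimates $\Psi(1)$. In the theorems, these objects are evaluated at the selected $(h,D)$.

## 4. Main results

Let $\Phi$ be $k$ times continuously differentiable near $u=1$. There is a unique polynomial $q$ of degree at most $k$ such that
$$\Phi(u)=q\big(\psi(a,u+au^2)\big)+o(|u-1|^k).$$
Put $\mathcal T\Phi=q(0)$. Our first result says that the estimator performs this extrapolation on $\Psi$.

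**Theorem 1.** *Suppose that (H1)–(H6) hold with $s>k$. Then*
$$\widehat f^x(y)=\mathcal T\Psi+O_P\big(e^{-c\sqrt{\log n}}\big).$$

The remainder is smaller than every power of $r_n$. If $m$ is a polynomial of degree $k$, then $\Psi$ is a polynomial of degree at most $k$ in $u$, because odd moments of $\xi$ vanish. The choice $\psi=\psi_*$ makes $u$ itself the locating variable, so the extrapolation is then exact.

**Theorem 2.** *Suppose that (H1)–(H6) hold, and take $\psi=\psi_*$.*

*(a) If $k<s\le k+1$, then $\widehat f^x(y)-f^x(y)=O_P(r_n^s)$.*

*(b) If $k+1<s\le k+2$, then*
$$\widehat f^x(y)-f^x(y)=\frac{(-1)^k}{(k+1)!}\,m^{(k+1)}(x)[v,\dots,v]+O_P(r_n^s).$$

*(c) The rate in (a) is minimax. With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde f}\ \sup_{\mathcal P_s}\ \mathbb P\big(|\widetilde f-f^x(y)|\ge cr_n^s\big)\ge\tfrac12 .$$

For a general $\psi$, let $M_k(a)$ be the value of $\mathcal T$ on the function $u\mapsto u$. The kernel estimator has $M_0(a)=1$.

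**Theorem 3.** *Suppose that (H1)–(H6) hold with $s>\max(k,1)$. Then*
$$\widehat f^x(y)-f^x(y)=M_k(a)\,\langle\nabla m(x),v\rangle+O_P\big(r_n^{\min(s,2)}\big).$$
*For $k\ge1$ and given $a$, we have $M_1(a)=\dots=M_k(a)=0$ if and only if $\psi(a,\cdot)$ agrees to order $k$ at $b=1+a$ with a constant multiple of $\psi_*(a,\cdot)$. For $\psi(a,b)=b^{\gamma/2}$,*
$$M_1(a)=1-\frac{2(1+a)}{\gamma(1+2a)}. \tag{4}$$

Thus, among functions analytic in $b>0$, only the multiples of $\psi_*$ remove the first-order bias at every degree $k\ge1$.

**Corollary 1 (the 4/3 law).** *Suppose that (H1) and (H3)–(H6) hold with $1<s\le2$. Take $k=1$ and $\widehat\beta_i=\widehat d(X_i,x)^\gamma$, with $\gamma>0$. For $N(\mu,\Gamma)$-almost every $x$,*
$$\widehat f^x(y)-f^x(y)=\Big(1-\frac4{3\gamma}\Big)\langle\nabla m(x),v\rangle+O_P(r_n^s).$$
*The estimator attains the minimax rate if and only if $\gamma=4/3$. For any other $\gamma$, and for the kernel estimator, there is a sequence of laws in $\mathcal P_s$ under which the absolute error exceeds $cr_n$ with probability tending to one.*

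**Remark 2.** The proofs use the Gaussian form of both the design and the kernel. They do not cover the compactly supported kernels of Benkhaled et al. (2020). The comparisons are uniform over $\mathcal P_s$; for one fixed target, the first-order term can be smaller than $r_n$. The fit extrapolates from values of $\beta$ whose spread is of order $D^{-1/2}$. This amplifies the noise by a power of $D$, which is harmless asymptotically. We make no claim about moderate sample sizes.

## 5. Examples

**Powers of the semi-metric.** At almost every curve, $a\to1$. Differentiating $u+u^2=2\beta^{2/\gamma}$ twice at $u=\beta=1$ gives $M_2(1)=1-2/\gamma+20/(27\gamma^2)$. The table shows the fraction of the kernel estimator's first-order bias that remains.

| Locating function | $d$ | $d^{4/3}$ | $d^2$ | $\psi_*(a,d^2)$ |
|---|---|---|---|---|
| Linear fit | $-1/3$ | $0$ | $1/3$ | $0$ |
| Quadratic fit | $-7/27$ | $-1/12$ | $5/27$ | $0$ |

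When $x-\mu$ is in the Cameron–Martin space, $a=O(1/D)$ and (4) selects $\gamma=2$. A quadratic locating function therefore suits very smooth points, but not a curve drawn from the design.

**Brownian motion.** Here $\mathcal F=L^2[0,1]$ and $p=2$. Let $z_D$ be the projection of $z-x$ on the first $D$ eigenfunctions. Then
$$d^2(z,x)=\frac1D\int_0^1\big\{z_D'(t)^2+h^{-2}z_D(t)^2\big\}\,dt .$$
For $s=2$ and almost every path, the worst-case error is of order $(\log n)^{-1/2}$ with $\beta=d$ or $\beta=d^2$. It is of order $(\log n)^{-1}$ with $\beta=d^{4/3}$.

**Linear locating functions.** Consider $\beta(z,x)=\langle g,z-x\rangle$, where $g\ne0$ does not depend on $x$, and fix $h\le1$. For a linear $m$, the error of the population intercept is
$$\Big\langle\nabla m,\ v-\frac{\langle g,v\rangle}{\langle g,\Sigma g\rangle}\Sigma g\Big\rangle .$$
For $x\sim N(\mu,\Gamma)$ we have $\mathbb E\langle g,v\rangle^2\le\langle g,\Sigma g\rangle$. Also $\|\Sigma g\|^2\le h^2\langle g,\Sigma g\rangle$. So the correction to $v$ has mean squared norm at most $h^2$, whereas $\mathbb E\|v\|^2\asymp h^{2-2/p}$. As $h\to0$, such a locating function removes a vanishing fraction of $v$.

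## 6. Appendix

Put $\phi(h)=\mathbb EK_h(X_1)$. Let $Q$ be the law with density $K_h/\phi(h)$ with respect to $N(\mu,\Gamma)$, and let $\Pi$ be the projection on $e_1,\dots,e_D$. In Lemmas 1, 4 and 5, the pair $(h,D)$ is deterministic, $h\le1$, $D$ is sufficiently large, and the constants do not depend on $(h,D)$.

**Lemma 1.** *Under (H1) and (H2), $Q=N(x+v,\Sigma)$ and $0\le a\le A$. Moreover,*
$$-\log\phi(h)\asymp h^{-2/p},\qquad \|v\|^2+\operatorname{tr}\Sigma\le Ch^{2-2/p},$$
$$\|(I-\Pi)v\|^2+\operatorname{tr}\{(I-\Pi)\Sigma\}\le CD^{1-p},\qquad 0\le\frac1D\sum_{j\le D}\zeta_j^2-a\le\frac{Ch^{-2/p}}D .$$

**Lemma 2** (see Dehling and Philipp, 1982, Lemma 2.2)**.** *Let $U,U'$ be random elements of a separable Hilbert space, bounded in norm by $B$, whose σ-fields have strong mixing coefficient $\alpha$. Then*
$$|\mathbb E\langle U,U'\rangle-\langle\mathbb EU,\mathbb EU'\rangle|\le CB^2\alpha$$
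*with an absolute constant $C$.*

Suppose that $U_i=U(X_i,Y_i,C_i)$ is bounded by $B$. Integrating out the censoring times in the off-diagonal terms and using (H3), we obtain
$$\mathbb E\Big\|\frac1n\sum_{i=1}^nU_i-\mathbb EU_1\Big\|^2\le\frac{CB^2}n. \tag{5}$$

**Lemma 3.** *Under (H3) and (H5), $\sup_{t\le\tau}|\overline G_n(t)/\overline G(t)-1|=O_P(n^{-1/3})$.*

For the next two lemmas, assume (H1), (H2), (H4) and (H6) with $s>k$. Put $\eta=\min(s-k,1)$ and $\mathcal B=[1/2,A+2]$. The space $C^{k,\eta}$ consists of the $C^k$ functions whose $k$th derivative is $\eta$-Hölder.

**Lemma 4.** *There is a function $F$ with $\|F\|_{C^{k,\eta}(\mathcal B)}\le C$ such that*
$$\sup_{b\in\mathcal B}\big|\mathbb E_Q[m(X)\mid d^2(X,x)=b]-F(b)\big|\le Ce^{-D/3},\qquad \|F-\Psi\circ\psi_*(a,\cdot)\|_{C^k(\mathcal B)}\le CD^{-c}.$$

**Lemma 5.** *Let $\beta=\psi(a,d^2(X,x))$. Each moment of $|\beta|$ under $Q$ is bounded, and the matrix $(\mathbb E_Q\beta^{i+j})_{0\le i,j\le k}$ has smallest eigenvalue at least $cD^{-k}$. The $L^2(Q)$ projection of $m(X)$ on $1,\beta,\dots,\beta^k$ has intercept $\mathcal T\Psi+O(D^{-c})$.*

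### Proof of Theorem 1

All events below have probability tending to one, uniformly over $\mathcal P_s$.

**Step 1. The tuning parameters.** By (5) and a union bound,
$$\Big|n^{-1}\sum_iK_h(X_i)-\phi(h)\Big|\le n^{-1/3}$$
at every grid point. By Lemma 1, for large $n$ the largest grid point passes the selection rule and the smallest fails it. Hence the selected $h$ satisfies
$$\phi(h)\ge\tfrac12n^{-1/8},\qquad \phi(h/2)\le2n^{-1/8}. \tag{6}$$
Lemma 1 then gives
$$h\asymp h_n:=(\log n)^{-p/2},\qquad \|v\|^2+\operatorname{tr}\Sigma\le Cr_n^2. \tag{7}$$

Gaussian tails give $\max_{i\le n}\|X_i\|\le\log n$. Truncation at this level changes $\mathbb EX_1$ and $\mathbb E(X_1\otimes X_1)$ by $o(1/n)$. Applying (5) to the truncated variables gives
$$\|\overline X-\mu\|+\|\widehat\Gamma-\Gamma\|_{HS}\le n^{-1/3}. \tag{8}$$
In particular, $\sup_j|\widehat\lambda_j-\lambda_j|\le n^{-1/3}$. Since a maximum is at least an average,
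$$\widehat\lambda_D-\widehat\lambda_{D+1}\ge D_0^{-2}\big(\widehat\lambda_{D_0}-\widehat\lambda_{D_0^2+1}\big)\ge cD_0^{-p-2}=n^{-o(1)}. \tag{9}$$

**Step 2. The normal equations with known $\mu,\Gamma,G$.** Fix a grid point $h$ satisfying (6) and an integer $D\in[D_0,D_0^2]$. There are $n^{o(1)}$ such pairs. Let $\beta_i=\psi(a,d^2(X_i,x))$, and let $R_i$ be $\widehat R_i$ with $\overline G$ in place of $\overline G_n$. Set
$$s_j=\frac1{n\phi(h)}\sum_iK_h(X_i)\beta_i^j\quad(j\le2k),\qquad t_j=\frac1{n\phi(h)}\sum_iK_h(X_i)\beta_i^jR_i\quad(j\le k).$$

We have $d^2(z,x)\le n^{o(1)}\|z-x\|^2$, and $\psi$ grows at most polynomially. Thus $K_h(X_i)|\beta_i|^j\le n^{o(1)}$. Also $R_i\le Cn^{1/8}$ once $y+h_H\le\tau$. So $s_j$ and $t_j$ are averages of variables bounded by $n^{1/4+o(1)}$. By (5) and a union bound, they are within $n^{-1/5}$ of their expectations, simultaneously for all pairs $(h,D)$.

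Independence of the censoring and (H4) give
$$\mathbb E[R_i\mid X_i]=\int H(t)f^{X_i}(y-h_Ht)\,dt=m(X_i)+O(h_H).$$
Using the moment bound of Lemma 5, we conclude that, at the selected pair too,
$$s_j=\mathbb E_Q\beta^j+O(n^{-c}),\qquad t_j=\mathbb E_Q[\beta^jm(X)]+O(n^{-c}). \tag{10}$$

**Step 3. The estimated quantities.** Let $\Theta(t)$ equal $1/t+1/h^2$ for $t\ge\min(\lambda_D,\widehat\lambda_D)$, equal 0 for $t\le\max(\lambda_{D+1},\widehat\lambda_{D+1})$, and be linear in between. By (7)–(9), both $\Theta$ and its Lipschitz constant are bounded by $n^{o(1)}$. The identity
$$\langle\widehat e_i,(\Theta(\widehat\Gamma)-\Theta(\Gamma))e_j\rangle=\big(\Theta(\widehat\lambda_i)-\Theta(\lambda_j)\big)\langle\widehat e_i,e_j\rangle$$
shows that
$$\|\Theta(\widehat\Gamma)-\Theta(\Gamma)\|_{HS}\le n^{o(1)}\|\widehat\Gamma-\Gamma\|_{HS}.$$
The same holds with $1/t-1/(t+h^2)$ in place of $1/t+1/h^2$. These two operators define the quadratic forms in (1). Therefore
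$$|\widehat a-a|+\max_i|\widehat d^{\,2}(X_i,x)-d^2(X_i,x)|\le n^{-1/3+o(1)}.$$

By (H6), $\max_i|\beta_i|\le n^{o(1)}$ and $\max_i|\widehat\beta_i^{\,j}-\beta_i^j|\le n^{-c}$ for $j\le2k$. By Lemma 3, $|\widehat R_i-R_i|\le Cn^{-1/3}R_i$. The weights $K_h(X_i)$ and the $R_i$ are nonnegative, and $s_0,t_0$ are bounded by (10). Hence (10) still holds with $\widehat\beta_i,\widehat R_i$ in place of $\beta_i,R_i$.

By Lemma 5, the inverse of the population Gram matrix has norm at most $CD^k=n^{o(1)}$. So the solution of (2) is unique and lies within $O(n^{-c})$ of the population solution. The intercept of the latter is $\mathcal T\Psi+O(D_0^{-c})$. ■

### Proof of Theorem 2

We first expand $\mathcal T\Psi$ for an arbitrary $\psi$, on the event (7). Since $a\in[0,A]$, the value $\mathcal T\Phi$ is a linear combination of $\Phi(1),\dots,\Phi^{(k)}(1)$ with bounded coefficients. Also $\mathcal T1=1$.

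Write $m=m_0+m_1$, where $m_0$ is the Taylor polynomial of degree $l$ at $x$, and split $\Psi=\Psi_0+\Psi_1$ accordingly. Note that $l\ge k$. By (H4),
$$\|m_1^{(i)}(z)\|\le C\|z-x\|^{s-i},\qquad i\le l.$$
The derivatives of $u\mapsto uv+\sqrt u\,\xi$ at $u=1$ have norm at most $C(\|v\|+\|\xi\|)$. The chain rule and (7) therefore give, for $j\le k$,
$$|\Psi_1^{(j)}(1)|\le C\,\mathbb E(\|v\|+\|\xi\|)^s\le Cr_n^s .$$
In $\Psi_0$, the terms of odd degree in $\xi$ vanish. Thus
$$\mathcal T\Psi=\sum_{i+2j\le l}\frac{\mathcal T(u^{i+j})}{i!\,(2j)!}\ \mathbb E\,m^{(i+2j)}(x)\big[v^{\otimes i},\xi^{\otimes2j}\big]+O(r_n^s), \tag{11}$$
and the term indexed by $(i,j)$ is $O(r_n^{i+2j})$.

**Parts (a) and (b).** For $\psi=\psi_*$, the value $\mathcal T\Phi$ is the Taylor polynomial of $\Phi$ at 1, evaluated at 0. Hence
$$\mathcal T(u^i)=0\quad(1\le i\le k),\qquad \mathcal T(u^{k+1})=(-1)^k.$$
If $l=k$, only $m(x)$ remains in the sum in (11). If $l=k+1$, the only other term has $(i,j)=(k+1,0)$. Theorem 1 completes both parts.

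**Part (c).** Let $f_0$ be the $N(\tau,1)$ density. Let $f_1$ be smooth and compactly supported, with $\int f_1=0$ and $f_1(y)=1$. Consider i.i.d. data with
$$f^z(\cdot)=f_0(\cdot)+\varepsilon\,\ell(z)f_1(\cdot). \tag{12}$$
Suppose that $\ell$ satisfies the first two bounds of (H4) with some fixed constant. Then this law belongs to $\mathcal P_s$ for a small fixed $\varepsilon>0$.

By Lemma 1, we can choose $h'=ch_n$ with $\phi(h')\le n^{-3}$. Put $\rho=h'\sqrt{2\log n}\asymp r_n$. Markov's inequality gives
$$\mathbb P(\|X_1-x\|\le\rho)\le e^{\rho^2/(2h'^2)}\phi(h')\le n^{-2}.$$
Take a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Compare $\ell=0$ with
$$\ell(z)=\rho^s\chi(\|z-x\|^2/\rho^2).$$
The $j$th derivative of the latter is $O(\rho^{s-j})$ for $j\le l+1$, so it satisfies the required bounds. The two samples can be coupled to coincide with probability at least $1-1/n$. Their targets differ by $\varepsilon\rho^s$. Any estimator thus errs by at least $\varepsilon\rho^s/2$, with probability at least $(1-1/n)/2$, under one of the two laws. ■

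### Proof of Theorem 3

The expansion follows from Theorem 1 and (11).

Let $U$ be the inverse of $u\mapsto\psi(a,u+au^2)$, and put $\beta_0=\psi(a,1+a)>0$. Then
$$M_k(a)=\sum_{j=0}^k\frac{(-\beta_0)^j}{j!}U^{(j)}(\beta_0).$$
So $M_1(a)=\dots=M_k(a)=0$ if and only if $U'(\beta_0)=1/\beta_0$ and $U^{(j)}(\beta_0)=0$ for $2\le j\le k$. This says that $U(\beta)$ agrees with $\beta/\beta_0$ to order $k$ at $\beta_0$, which is the stated condition.

For a power, the logarithmic derivative of $(u+au^2)^{\gamma/2}$ at $u=1$ is $\gamma(1+2a)/\{2(1+a)\}$. Its reciprocal is $\beta_0U'(\beta_0)$, which gives (4). ■

### Proof of Corollary 1

By the law of the iterated logarithm, almost every $x$ satisfies
$$\sum_{j\le J}\zeta_j^2=J+O(J^{2/3}).$$
For such $x$, (H2) holds, and Lemma 1 and (7) give $a=1+O_P(D_0^{-1/3})$. Theorem 3 now gives the expansion. For $\gamma=4/3$ the rate is minimax by Theorem 2(c).

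Let $v_n$ be the vector $v$ at the deterministic bandwidth $h_n$. On the event (7),
$$\langle v_n,v\rangle=\sum_j\frac{\lambda_j\zeta_j^2}{(1+\lambda_j/h_n^2)(1+\lambda_j/h^2)}\ge c(\log n)^{-p}\sum_{\log n<j\le2\log n}\zeta_j^2\ge cr_n^2 .$$
Also $\|v_n\|\le Cr_n$. In (12), take $\ell(z)=\sin\langle z-x,v_n/\|v_n\|\rangle$. Then $\langle\nabla m(x),v\rangle\ge cr_n$. Since the remainder in Theorem 3 is uniform over $\mathcal P_s$, the last assertion follows for $\gamma\ne4/3$ and for $k=0$. ■

### Proof of Lemma 1

Put $\kappa_j=\lambda_j/h^2$ and $N=h^{-2/p}$, so that $\kappa_j\asymp(N/j)^p$. Completing the square in each coordinate identifies $Q$ and gives
$$-2\log\phi(h)=\sum_j\log(1+\kappa_j)+\sum_j\frac{\kappa_j\zeta_j^2}{1+\kappa_j}.$$
The eigenvalues of $\Sigma$ are $\sigma_j^2=\lambda_j/(1+\kappa_j)$. Moreover,
$$\langle v,e_j\rangle^2=\frac{\sigma_j^2\zeta_j^2}{1+\kappa_j},\qquad a=\frac1D\sum_{j\le D}\frac{\zeta_j^2}{1+\kappa_j}. \tag{13}$$

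Splitting each sum at $j=N$ shows that
$$\sum_j\log(1+\kappa_j)\asymp N,\qquad \sum_j\frac{\kappa_j}{1+\kappa_j}\asymp N,\qquad \sum_j\sigma_j^2\asymp Nh^2.$$
By (H2) and summation by parts, $\sum w_j\zeta_j^2\le A\sum w_j$ for every nonincreasing summable sequence $w_j\ge0$. Applying this to $\kappa_j/(1+\kappa_j)$, to $\sigma_j^2$ and to $\min(\lambda_j,\lambda_D)$ yields all the bounds. ■

### Proof of Lemma 3

Given $(Y_i)$, the $C_i$ are i.i.d. variables censored at fixed times. Let $T_{(n)}=\max_iT_i$ and $\mathcal R(t)=\#\{i:T_i\ge t\}$. We use the martingale representation of the product-limit estimator (Andersen et al., 1993, Section IV.3). It states that $\overline G_n/\overline G-1$, stopped at $T_{(n)}$, is a martingale on $(-\infty,\tau]$ with total predictable variation
$$\int_{-\infty}^{\tau\wedge T_{(n)}}\frac{\overline G_n(t-)^2}{\overline G(t)^3\,\mathcal R(t)}\,dG(t)\le\frac{\overline G(\tau)^{-3}}{\max(1,\mathcal R(\tau))}.$$
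By (5) and (H5), at least $cn$ of the $T_i$ exceed $\tau$, except on an event of probability $O(1/n)$. So the variation has expectation $O(1/n)$, and $T_{(n)}>\tau$ with probability tending to one. Doob's inequality completes the proof. ■

### Proof of Lemma 4

Identify the range of $\Pi$ with $\mathbb R^D$. Under $Q$, the vector $w=\Sigma^{-1/2}\Pi(X-x)$ has law $N(\nu,I_D)$ and is independent of $(I-\Pi)X$. By (13), $|\nu|^2=Da$. Also $d^2(X,x)=|w|^2/D$. Choose a unit vector $e$ with $\nu=\sqrt{Da}\,e$. Then
$$\sqrt{Da}\,\Sigma^{1/2}e=\Pi v,\qquad \|\Sigma^{1/2}e\|\le1,\qquad a\|\Sigma^{1/2}e\|\le CD^{-1/2}. \tag{14}$$

**Step 1. The conditional law.** Given $d^2=b$, write
$$w=\sqrt{Db}\,\big(te+\sqrt{1-t^2}\,\omega\big).$$
Here $\omega$ is uniform on the unit sphere of $e^\perp$ and independent of $t$. The density of $t$ on $(-1,1)$ is proportional to
$$(1-t^2)^{-3/2}\exp\{-DI_\kappa(t)\},\qquad I_\kappa(t)=-\tfrac12\log(1-t^2)-\kappa t,\qquad \kappa=\sqrt{ab}.$$

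We have $I_\kappa''(t)=(1+t^2)/(1-t^2)^2>0$, and $I_\kappa$ tends to infinity at $\pm1$. Its minimiser $t_\kappa$ solves $t/(1-t^2)=\kappa$. By Taylor's formula, $I_\kappa(t)-I_\kappa(t_\kappa)$ is $(t-t_\kappa)^2$ times a smooth positive function. Hence
$$\theta=\operatorname{sign}(t-t_\kappa)\sqrt{2\{I_\kappa(t)-I_\kappa(t_\kappa)\}}$$
is a diffeomorphism of $(-1,1)$ onto $\mathbb R$, with a jointly smooth inverse $t(\kappa,\theta)$.

Put $u=\psi_*(a,b)$, so that $b=u+au^2$. Substitution shows that $t_\kappa=u\sqrt{a/b}$. Since $\partial_\theta t(\kappa,0)=I_\kappa''(t_\kappa)^{-1/2}$, we get
$$\sqrt b\,t_\kappa=\sqrt a\,u,\qquad b(1-t_\kappa^2)=u,\qquad \sqrt b\,\partial_\theta t(\kappa,0)=\sqrt{\frac u{1+2au}}. \tag{15}$$

The density of $\theta$ is proportional to $J(\kappa,\theta)\exp(-D\theta^2/2)$, where $J=(1-t^2)^{-3/2}\partial_\theta t$ is smooth and positive. For $b\in\mathcal B$, the normalising integral is at least $cD^{-1/2}$. Also
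$$\int J(\kappa,\theta)\exp(-3\theta^2/2)\,d\theta=\int_{-1}^1\exp\{3\kappa t+3I_\kappa(t_\kappa)\}\,dt\le C.$$
So the conditional probability of $|\theta|>1$ is at most $C\sqrt D\exp(-D/2)$. Define
$$F(b)=\mathbb E_Q\big[m(X)\mid d^2=b,\ |\theta|\le1\big].$$
Since $m$ is bounded, the first inequality of the lemma holds.

**Step 2. A coupling for all $b$.** Take $\xi\sim N(0,\Sigma)$ and write $\Sigma^{-1/2}\Pi\xi=Ze+Z^\perp$, with $Z^\perp$ orthogonal to $e$. The variables $Z\sim N(0,1)$, $Z^\perp$ and $(I-\Pi)\xi$ are independent. With $t=t(\kappa,Z/\sqrt D)$, set
$$X(b)=x+\sqrt{Db}\;\Sigma^{1/2}\Big(te+\sqrt{1-t^2}\,\frac{Z^\perp}{|Z^\perp|}\Big)+(I-\Pi)(v+\xi),$$
$$W(b)=\mathbf 1\{|Z|\le\sqrt D\}\,\frac{J(\kappa,Z/\sqrt D)}{J(\kappa,0)},\qquad X^*(b)=x+uv+\sqrt u\,\xi .$$
Step 1 and (3) give
$$F(b)=\frac{\mathbb E[m(X(b))W(b)]}{\mathbb EW(b)},\qquad \Psi(u)=\mathbb E\,m(X^*(b)). \tag{16}$$

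By (14),
$$\begin{aligned}X(b)-X^*(b)={}&\big[\sqrt{Db}\,t-\sqrt{Da}\,u-\sqrt u\,Z\big]\Sigma^{1/2}e\\&+\Big[\sqrt{b(1-t^2)}\,\frac{\sqrt D}{|Z^\perp|}-\sqrt u\Big]\Sigma^{1/2}Z^\perp\\&+(I-\Pi)\big\{(1-u)v+(1-\sqrt u)\xi\big\}.\end{aligned}$$
On $\{|Z|\le\sqrt D\}$, the triple $(\sqrt a,b,Z/\sqrt D)$ stays in a fixed compact set, on which $t$ and $u$ are smooth and $|t|<1$. We can therefore expand in $\theta=Z/\sqrt D$ and use (15), with remainders bounded in $C^{k+1}(\mathcal B)$. We treat the three lines in turn.

- The first bracket is $O(a|Z|+Z^2/\sqrt D)$. By (14), the first line is $O((1+Z^2)/\sqrt D)$.
- In the second line, $\sqrt{b(1-t^2)}=\sqrt u+O(|Z|/\sqrt D)$. For each fixed $q$, we have $\sqrt D/|Z^\perp|=1+O(D^{-1/2})$ in $L^q$, because $|Z^\perp|^2\sim\chi^2_{D-1}$. The moments of $\|\Sigma^{1/2}Z^\perp\|$ are bounded, because $\operatorname{tr}\Sigma\le C$.
- The third line is $O(D^{-(p-1)/2})$ in every $L^q$, by Lemma 1.

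Similarly, $\|W-1\|_{C^{k+1}(\mathcal B)}\le C|Z|/\sqrt D$, whether or not $|Z|\le\sqrt D$. Hence, in every fixed $L^q$,
$$\mathbf 1\{|Z|\le\sqrt D\}\,\|X(\cdot)-X^*(\cdot)\|_{C^{k+1}(\mathcal B)}+\|W-1\|_{C^{k+1}(\mathcal B)}=O(D^{-c}). \tag{17}$$

**Step 3. Conclusion.** The norm $\|X^*\|_{C^{k+1}(\mathcal B)}$ has bounded moments. By (H4), the derivatives $m^{(j)}$, $j\le k$, are bounded and $\eta$-Hölder. Apply the chain rule, (17) and Hölder's inequality in (16). The numerator of $F$ is bounded in $C^{k,\eta}(\mathcal B)$, and it differs from $\mathbb E\,m(X^*(\cdot))$ by $O(D^{-c})$ in $C^k(\mathcal B)$. The denominator is $1+O(D^{-1/2})$ in $C^{k+1}(\mathcal B)$. This proves the two remaining assertions. ■

### Proof of Lemma 5

Write $b=d^2(X,x)$, $b_0=1+a$ and $\beta_0=\psi(a,b_0)$. Under $Q$, with $g\sim N(0,I_D)$,
$$\sqrt D\,(b-b_0)=\frac{|g|^2-D}{\sqrt D}+2\sqrt a\,\langle g,e\rangle .$$
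This variable has bounded moments of every order. It is asymptotically $N(0,2+4a)$, uniformly in $a\in[0,A]$.

Put $V=\sqrt D(\beta-\beta_0)$. By (H6), each moment of $V$ is within $o(1)$ of the corresponding moment of $N(0,(2+4a)\,\partial_b\psi(a,b_0)^2)$, uniformly in $a$. This variance is bounded above and away from zero. So the moments of $|\beta|$ are bounded, and the Gram matrix of $1,V,\dots,V^k$ is uniformly positive definite for large $D$. Expanding the powers of $V$, we find that every polynomial $q(\beta)=\sum_{j\le k}q_j\beta^j$ satisfies
$$\max_j|q_j|\le CD^{k/2}\,\|q(\beta)\|_{L^2(Q)}. \tag{18}$$
This proves the eigenvalue bound.

Let $P$ be the Taylor polynomial of degree $k$ of $F\circ\psi(a,\cdot)^{-1}$ at $\beta_0$. Its coefficients are bounded. Since $\psi_*(a,b_0)=1$, the last bound of Lemma 4 gives
$$P(0)=\mathcal T\Psi+O(D^{-c}).$$
For $b\in\mathcal B$, the other two bounds of Lemma 4 give
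$$\big|\mathbb E_Q[m(X)\mid b]-P(\beta)\big|\le C|b-b_0|^{k+\eta}+C\exp(-D/3).$$
For $b\notin\mathcal B$ we have $|b-b_0|\ge1/2$, and the left side is at most $C(1+b)^C$. The moment bounds therefore imply
$$\big\|\mathbb E_Q[m(X)\mid b]-P(\beta)\big\|_{L^2(Q)}\le CD^{-(k+\eta)/2}.$$

Let $\overline P(\beta)$ be the projection of $m(X)$ on $1,\beta,\dots,\beta^k$. It is also the projection of $\mathbb E_Q[m(X)\mid b]$. Projections are contractions, so $\overline P(\beta)-P(\beta)$ obeys the same $L^2$ bound. By (18),
$$|\overline P(0)-P(0)|\le CD^{-\eta/2},$$
which completes the proof. ■
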